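\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{rmk}{Remark}
\newtheorem{cond}{Condition}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\ii}{\mathrm i}
\newcommand{\fm}{\mathfrak m}
\newcommand{\cH}{\mathcal H}
\newcommand{\cG}{\mathcal G}
\newcommand{\cS}{\mathcal S}
\newcommand{\cW}{\mathcal W}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tail}{tail}

\begin{document}
\title{The Exact Range of Dimensions for Universality of the Largest Eigenvalue of F Type Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X$ and $Y$ be real $p\times n$ and $p\times m$ matrices, $p<m+n$, whose entries are independent with mean zero, variance one and uniformly bounded moments. Let $\lambda_1$ be the largest root of $\det(\lambda YY^T-XX^T)=0$. We prove that the Kolmogorov distance between the law of $\lambda_1$ and its law for Gaussian entries is at most
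$$C\Big(\frac1p+\frac{m+n-p}{mn}\Big)^{c},$$
where $c>0$ is absolute and $C$ depends only on the moment bounds. No other relation among $p,m,n$ is assumed, and no moment beyond the second has to match. The condition on the dimensions is sharp: along any sequence on which the quantity in parentheses does not tend to zero, universality fails for some entry distributions. In particular, Roy's largest root test for two samples of this form has the correct asymptotic level whenever $p,m,n\to\infty$, at any relative rates. This includes the critical cases $p/m\to1$ and $p/(m+n)\to1$, where the limit need not be Tracy--Widom.

{\small\bf KEY WORDS}: F matrix, largest root, universality, Jacobi ensemble, hard edge, Tracy--Widom distribution.
\end{abstract}

\section{Introduction}

Many procedures of multivariate analysis compare two sample covariance matrices through the roots of the determinantal equation
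\begin{equation}\label{det}
\det(\lambda YY^T-XX^T)=0,
\end{equation}
where $X$ is $p\times n$ and $Y$ is $p\times m$. Roy's test uses the largest root $\lambda_1$. For Gaussian data its null distribution depends only on $(p,m,n)$ and can be computed \cite{Ch}. Data are rarely Gaussian, and a data set comes with one triple $(p,m,n)$ and no limiting ratios. So one would like to know for which triples the Gaussian distribution of $\lambda_1$ can be trusted. The robustness of largest root calibrations was singled out as an important issue by Johnstone \cite{J09}.

The known answers concern proportional dimensions away from the critical ratios. Johnstone \cite{J08} obtained the Tracy--Widom law for Gaussian data with $\lim p/m<1$. Han, Pan and Zhang \cite{HPZ} proved it for general entries when $p/m$ and $p/n$ have positive finite limits, $\lim p/m\ne1$ and $\lim p/(m+n)<1$. When $YY^T$ is singular they also require the third moments of $X$ to match the Gaussian ones. Han, Pan and Yang \cite{HPY} extended the nonsingular case to more general designs, and Fan and Johnstone \cite{FJ} treated the regular edges of signed sums of sample covariance matrices. Both papers assume comparable dimensions.

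The excluded regimes behave differently. When $m-p$ is bounded, $\lambda_1$ is governed by a hard edge; see \cite{HM} for Gaussian edge limits. When $m+n-p$ is bounded, \eqref{det} has only boundedly many positive roots. Between these extremes lie several transitions, and the two sample sizes may have unrelated orders. Even for one sample covariance matrix, different shapes have been handled by different methods: see Tao and Vu \cite{TV} for the hard edge, Feldheim and Sodin \cite{FS} for the lower soft edge, and P\'ech\'e \cite{Pe} for the upper edge with extreme aspect ratios. The Gaussian limit between the hard and soft edges was found only recently by Li, Valk\'o and Xu \cite{LVX}.

In this paper we determine the exact range of dimensions in which $\lambda_1$ is universal, for real independent entries with bounded moments. Universality over this class holds if and only if
\begin{equation}\label{crit}
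\frac1p+\frac{m+n-p}{mn}\longrightarrow0,
\end{equation}
and the error is bounded by a fixed power of the left side. We compare with the exact Gaussian law, since there is no single limit. For Hotelling's $T^2$, a comparison with the exact Gaussian law across dimensions was recently made by Li, Pan and Zhou \cite{LPZ}.

We now outline the proof. The number of roots above a threshold is read off from the inertia of a symmetric linearization, similar to those in \cite{HPZ,KY}. We smooth this count and use Green function comparison in the sense of \cite{EYY}. At a hard edge the usual estimates leave a divergent third cumulant term and a fourth cumulant term of order one. We remove both by making only a few rows and columns Gaussian and using the symmetries of \eqref{det}. Sign changes remove the third cumulant; this step is related to the expansions in unmatched indices of \cite{SX}. A rotation of two Gaussian rows then turns the fourth cumulant term into the effect of rescaling one observation, which is small at the edge. The observable carries a cutoff on one trace, so no stability analysis of a self-consistent equation is needed, and the cutoff has to be checked only for Gaussian data. We check it with a second moment loop equation, in the spirit of \cite{BMP}. All losses are small powers of the quantity in \eqref{crit}, however large $m+n$ is.

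Section 2 states the results and Section 3 gives the application to testing. Sections 4 and 5 prove the upper bound, treating Gaussian and general entries in turn. Section 6 proves that \eqref{crit} is necessary.

\section{The main results}

\begin{cond}\label{c1}
The entries of the $p\times(n+m)$ matrix $Z=(X,Y)$ are real and independent, with $\E Z_{i\mu}=0$, $\E Z_{i\mu}^2=1$ and $\E|Z_{i\mu}|^l\le M_l$ for every $l\in\mathbb N$.
\end{cond}

\begin{cond}\label{c2}
The positive integers $p,m,n$ satisfy $p<m+n$.
\end{cond}

Set
\begin{equation}\label{K}
N=m+n,\qquad q=N-p,\qquad k=\min\{p,q,m,n\},\qquad K=\frac{kN}{q}.
\end{equation}
Checking the four possible values of $k$ gives
\begin{equation}\label{K2}
\min\{p,m,n\}\le K\le\min\{2p,N\},\qquad \frac1K\le\frac1p+\frac{q}{mn}\le\frac4K .
\end{equation}
Thus \eqref{crit} says that $K\to\infty$.

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the positive roots of \eqref{det}. A superscript $0$ refers to standard Gaussian entries, in which case there are exactly $k$ such roots. For discrete entries a root may fail to exist, or the determinant may vanish identically. On that event the undefined $\lambda_j$ may be given any values.

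\begin{thm}\label{main}
\begin{itemize}
\item[(i)] There are an absolute constant $c>0$ and a constant $C$, depending only on $(M_l)$, with the following property. Under Conditions \ref{c1} and \ref{c2}, for every integer $1\le r\le\min\{k,K^c\}$,
\begin{equation}\label{bound}
\sup_{t_1,\dots,t_r}\Big|\Prob(\lambda_1\le t_1,\dots,\lambda_r\le t_r)-\Prob(\lambda^0_1\le t_1,\dots,\lambda^0_r\le t_r)\Big|\le CK^{-c}.
\end{equation}
Moreover, with probability at least $1-CK^{-c}$, both $Z$ and $Y$ have full rank and \eqref{det} has at least $r$ positive roots.
\item[(ii)] Take a sequence of triples satisfying Condition \ref{c2} along which $K\not\to\infty$. There are two fixed symmetric sub-Gaussian laws of variance one such that, when the entries of $X$ are i.i.d.\ from the first and those of $Y$ from the second,
$$\limsup\ \sup_t|\Prob(\lambda_1\le t)-\Prob(\lambda_1^0\le t)|>0.$$
\end{itemize}
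\end{thm}

\begin{rmk}
By \eqref{K2}, universality holds whenever $p,m,n\to\infty$. It also holds whenever $p/(m+n)\to1$, even if one sample has bounded size. Exchanging $X$ and $Y$ gives the same theorem for the smallest positive roots. We have not tried to optimize $c$.
\end{rmk}

Every Gaussian limit theorem for $\lambda_1$ with $K\to\infty$ now extends to general entries. We record three consequences.

\begin{cor}\label{cor}
Assume Conditions \ref{c1} and \ref{c2}.
\begin{itemize}
\item[(a)] Let $p/m\to d_1\in(0,\infty)\setminus\{1\}$, $p/n\to d_2\in(0,\infty)$ and $\lim p/N<1$. The Tracy--Widom limit of \cite[Theorem 2.1]{HPZ} holds without any condition on third moments.
\item[(b)] If $m=p+1$, then uniformly in $n\ge1$ and $t>0$,
$$\Prob(\lambda_1\le t)=\Big(\frac t{1+t}\Big)^{pn/2}+O(p^{-c}).$$
\item[(c)] For all $m\ge p$, the laws of the smallest and of the largest eigenvalue of $YY^T$ are each within Kolmogorov distance $Cp^{-c}$ of their Gaussian counterparts.
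\end{itemize}
\end{cor}

\begin{proof}
For (a), combine \eqref{bound} with the Gaussian case of \cite[Theorem 2.1]{HPZ}. In (b) we have $K\ge p/2$, and in the density \eqref{jac} below $\nu=1$ and $kB=pn$. Rescaling the variables $1-x_j$ gives $\Prob(x_1\ge x)=(1-x)^{kB/2}$, which is the stated formula. For (c), take $X$ Gaussian and let $n\to\infty$ with $p,m$ fixed. Then $K\ge p$, and $n/\lambda_1\to\lambda_{\min}(YY^T)$ when $Y$ has full rank. For the largest eigenvalue, exchange the roles of the two samples.
\end{proof}

\section{Application}

Suppose that we observe $\Sigma_1^{1/2}X$ and $\Sigma_2^{1/2}Y$, with $\Sigma_1,\Sigma_2$ positive definite, and wish to test $H_0:\Sigma_1=\Sigma_2$. Under $H_0$ the common covariance cancels from the determinantal equation, whose roots are then those of \eqref{det}. Put
\begin{equation}\label{AB}
\nu=|m-p|,\qquad\nu'=|n-p|,\qquad A=k+\nu,\qquad B=k+\nu'.
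\end{equation}
The Gaussian law of $\lambda_1$ for $(p,m,n)$ equals that for $(k,A,B)$. For the latter triple both matrices are nonsingular, so the upper $\alpha$ quantile $t_\alpha$ is given by the algorithm of \cite{Ch}. Under Conditions \ref{c1} and \ref{c2}, Theorem \ref{main} gives
$$\sup_{0<\alpha<1}\big|\Prob_{H_0}(\lambda_1>t_\alpha)-\alpha\big|\le C\Big(\frac1p+\frac{m+n-p}{mn}\Big)^c .$$
This calibration does not require a choice of asymptotic regime. A Tracy--Widom calibration does: by Corollary \ref{cor}(b), for $m=p+1$ the variable $2\lambda_1/(pn)$ has the limiting distribution function $e^{-1/t}$.

\section{Proof of Part (i) of Theorem \ref{main}: Standard Gaussian distribution}

In Sections 4 and 5 we set $J=K^\varepsilon$, where $\varepsilon>0$ is a small absolute constant chosen last. We may assume that $K$ is large. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants depending only on $(M_l)$ and $\varepsilon$. We write
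$$f\preceq f'\quad\text{if}\quad |f|\le J^Cf'\ \text{ for an absolute constant $C$ not depending on $\varepsilon$},$$
and $f\approx f'$ if $f\preceq f'\preceq f$. Only finitely many such $C$ occur, so every such factor $J^C$ may be assumed smaller than $K^{1/100}$. An event holds \emph{typically} if its probability is $1-O(J^{-2})$. We write $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_2$ for the $L^2$ norm of a random variable.

\subsection{Notation and scales}

Let
$$S=ZZ^T,\qquad U=S^{-1/2}YY^TS^{-1/2},\qquad v(z)=z(1-z).$$
When $S$ is invertible, the positive roots of \eqref{det} are the numbers $(1-u)/u$, where $u\in(0,1)$ is an eigenvalue of $U$.

In the rest of this section $Z$ is Gaussian. We use the following classical facts; see \cite[Chapter 3]{Mu}, and \cite[Section 6]{HPZ} for the reduction of the singular case. The matrices $S$ and $U$ are independent. The matrix $U$ has the eigenvalue $0$ with multiplicity $(p-m)_+$ and the eigenvalue $1$ with multiplicity $(p-n)_+$. Its other eigenvalues $x_1<\dots<x_k$ have density proportional to
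\begin{equation}\label{jac}
\prod_{i<j}|x_i-x_j|\prod_jx_j^{(\nu-1)/2}(1-x_j)^{(\nu'-1)/2},
\end{equation}
which is also the density for the triple $(k,A,B)$.

Note that $A+B=N$, $k\le N/2$ and $k(N-k)AB=pqmn$. Define
$$Q(z)=\big(\nu(1-z)-\nu'z\big)^2-4k(N-k)v(z)=N^2(z-x_-)(z-x_+),$$
where
$$x_\pm=\frac{(\sqrt{A(N-k)}\pm\sqrt{kB})^2}{N^2}=\frac{(\sqrt{pn}\pm\sqrt{qm})^2}{N^2},\qquad 1-x_-=\frac{(\sqrt{qn}+\sqrt{pm})^2}{N^2}.$$
With $D=x_+-x_-$ we have
\begin{equation}\label{edges}
x_-\asymp\frac{\nu^2}{AN},\qquad1-x_-\asymp\frac BN,\qquad N^2D\asymp\sqrt{kABN}.
\end{equation}
The scales of $\log\lambda_1$ and of $x_1$ will be $\sigma$ and $\delta$, where
$$\sigma=\Big(\frac NB\Big)^{1/2}\Big(\frac Ak\Big)^{1/6}(\nu+1)^{-2/3},\qquad x_*=\frac{(\nu+1)^2}{AN},\qquad v_*=\frac{x_*B}N,\qquad\delta=\sigma v_*.$$
Put $k'=k(\nu+1)/A\in[1,k]$. Direct substitution gives
\begin{equation}\label{s1}
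\sigma^{-2}=\frac BN(\nu+1)k'^{1/3},\qquad N\sigma\delta=\frac{k'^{2/3}}k\le1,\qquad N^2D\delta\asymp\sigma^{-2}.
\end{equation}
Since $(\nu+1)B\ge\max\{A,B\}$ and $AB\le2pmn/K$, it follows that
\begin{equation}\label{s2}
\sigma^2\le2,\qquad K^{-1}\le q\sigma\delta\le K^{-1/3},\qquad\sigma^{-2}\le k^{1/3}\frac{AB}N\le2K^{-2/3}p\min\{m,n\},
\end{equation}
\begin{equation}\label{s3}
\delta\lesssim D,\qquad\delta\le\frac{x_*}{\sqrt{\nu+1}},\qquad\delta\le\frac{\sqrt B}N\le K^{-1/2}.
\end{equation}

We also need two facts about standard Wishart matrices.

\begin{lem}\label{wish}
(a) If $S'$ is an $l\times l$ Wishart matrix with at least $l$ degrees of freedom, then $\Prob(\Tr S'^{-1}>tl)\lesssim t^{-1/2}$.

(b) For deterministic symmetric $R$ and nonnegative definite $R'$, typically $\Tr R'S^{-1}\preceq q^{-1}\Tr R'$ and
$$\|S^{-1/2}RS^{-1/2}\|_F+\big|\Tr RS^{-1}-q^{-1}\Tr R\big|\preceq q^{-1}\|R\|_F+q^{-3/2}|\Tr R|.$$
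\end{lem}

\begin{proof}
(a) Let $\xi$ be an independent standard Gaussian vector. Given $S'$, the form $\xi^TS'^{-1}\xi$ exceeds $\frac12\Tr S'^{-1}$ with probability at least $1/12$, by the Paley--Zygmund inequality. Unconditionally it is stochastically dominated by a ratio $\chi^2_l/\chi^2_1$ of independent variables. This proves (a).

(b) By orthogonal invariance,
$$\E (S^{-1})_{ij}(S^{-1})_{i'j'}=\alpha_1\delta_{ij}\delta_{i'j'}+\alpha_2(\delta_{ii'}\delta_{jj'}+\delta_{ij'}\delta_{ji'}).$$
For $q\ge4$ one has $\E S^{-1}=I/(q-1)$, $\alpha_2=1/(q(q-1)(q-3))$ and $\alpha_1=(q-2)\alpha_2$; see \cite{vR}. Since $\alpha_1-(q-1)^{-2}=O(q^{-4})$, Markov's inequality gives the claims. For $q\le3$, condition on the spectrum of $S$. The same formula holds with $0\le\alpha_1,\alpha_2\le(\Tr S^{-1})^2/(p(p-1))$, and typically $\Tr S^{-1}\preceq p$ by (a). Apply Markov's inequality again.
\end{proof}

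\subsection{Two key lemmas on the Jacobi ensemble}

Write $v_j=v(x_j)$ and set
$$s(z)=\sum_j\frac1{z-x_j},\qquad P(z)=2v(z)s(z)+\nu(1-z)-\nu'z,\qquad W(z)=\sum_j\frac{v_j}{|z-x_j|^2}.$$
The identity $v(x)/(z-x)=v(z)/(z-x)+x+z-1$ shows that
\begin{equation}\label{ImP}
P(z)=2\sum_j\frac{v_j}{z-x_j}-Nz+(\text{a real number not depending on }z),\qquad \Im P=-(2W+N)\Im z.
\end{equation}

\begin{lem}\label{loop}
Let $y=\Im z>0$ and
$$\cS=\frac{P(z)^2-Q(z)}{8v(z)}+\frac12\sum_j\frac{v_j}{(z-x_j)^2}.$$
For every Lipschitz function $\Psi(x_1,\dots,x_k)$,
\begin{equation}\label{stein}
\E[\Psi\cS]=-\E\sum_j\frac{v_j}{z-x_j}\frac{\partial\Psi}{\partial x_j}.
\end{equation}
Moreover
\begin{equation}\label{loop2}
\|\cS\|_2\le\frac{\|\Im P\|_2}{2y},\qquad\|P^2-Q\|_2\le\frac{6|v(z)|}y\|\Im P\|_2 .
\end{equation}
\end{lem}

\begin{proof}
Integrate by parts in \eqref{jac}; the boundary terms vanish. This gives \eqref{stein} with $\cS$ replaced by
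$$\sum_j\frac{v_j}{(z-x_j)^2}+\sum_j\frac{(\nu+1)(1-x_j)-(\nu'+1)x_j}{2(z-x_j)}+\sum_{i<j}\Big(\frac{v(z)}{(z-x_i)(z-x_j)}+1\Big).$$
Since $\sum_jv_j(z-x_j)^{-2}=-vs'+(2z-1)s-k$, twice this expression equals
$$vs^2+(\nu(1-z)-\nu'z)s+k(N-k)+\sum_jv_j(z-x_j)^{-2}=2\cS.$$

In the variables $\tau_j=\log(x_j/(1-x_j))$ the density is proportional to $e^{-\mathcal E}$, where
$$\mathcal E=-\sum_{i<j}\log\Big|\sinh\frac{\tau_i-\tau_j}2\Big|-\frac12\sum_j\big(A\log x_j+B\log(1-x_j)\big).$$
With $\phi_j=(z-x_j)^{-1}$ we have $\cS=\sum_j(\partial_{\tau_j}\phi_j-\phi_j\partial_{\tau_j}\mathcal E)$. Two integrations by parts give
\begin{align*}
\E|\cS|^2&=\E\Big[\sum_j|\partial_{\tau_j}\phi_j|^2+\phi^*(\nabla^2\mathcal E)\phi\Big]\\
&=\E\Big[\sum_jv_j^2|\phi_j|^4+\sum_{i<j}v_iv_j|\phi_i|^2|\phi_j|^2+\frac N2\sum_jv_j|\phi_j|^2\Big]\le\E\Big(W+\frac N2\Big)^2.
\end{align*}
Here we used $4\sinh^2((\tau_i-\tau_j)/2)=(x_i-x_j)^2/(v_iv_j)$. Both bounds in \eqref{loop2} now follow from \eqref{ImP}.
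\end{proof}

For an absolute constant $C_0\ge6$ define the interval
$$\cW=\big\{x:\ |x-x_-|\le J^{C_0}\delta,\ \ x\ge J^{-C_0}x_*,\ \ 1-x\ge J^{-C_0}B/N\big\}.$$
By \eqref{edges}--\eqref{s3}, every $x\in\cW$ satisfies
\begin{equation}\label{win}
x\approx x_*,\quad1-x\approx\frac BN,\quad\sigma v(x)\approx\delta,\quad|Q(x)|+\nu(1-x)+\nu'x+Nv(x)\preceq\sigma^{-2}.
\end{equation}

\begin{lem}\label{roots}
If $C_0$ is large enough, the following hold.

(a) Typically $x_j\in\cW$ for all $j\le\min\{k,J\}$.

(b) For each fixed $x\in\cW$, typically $W(x)\preceq(\sigma\delta)^{-1}$, $|P(x)|\preceq\sigma^{-1}$, and
\begin{equation}\label{tailW}
p+\sum_{j\notin I}\frac{v_j}{(x_j-x)^2+\delta^2}\succeq\frac1{\sigma\delta}\qquad\text{for all sets $I$ with }|I|\le9J.
\end{equation}
\end{lem}

\begin{proof}
Let $P_0$ be the branch of $\sqrt Q$ with $P_0\sim-Nz$ at infinity. Both $P$ and $P_0$ have negative imaginary part on $\mathbb C^+$.

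\emph{Step 1: points above the edge.} Let $z=x_-+\ii y$ with $J^4\delta\le y\preceq\delta$. Then $|\Im P_0|\ge|P_0|/\sqrt2$, so $|P+P_0|\gtrsim|P_0|+|P-P_0|$. For $e=\|P-P_0\|_2$, \eqref{loop2} gives $e(|P_0|+e)\lesssim y^{-1}|v(z)|(|P_0|+e)$. Hence
$$e\lesssim\frac{v_*+y}y\lesssim\sigma^{-1},\qquad\text{while}\qquad|P_0|\asymp N\sqrt{y(y+D)}\gtrsim\sigma^{-1}\sqrt{y/\delta}.$$
By Chebyshev's inequality, typically
\begin{equation}\label{ll}
|P(z)|\preceq\sigma^{-1},\qquad2W(z)+N\asymp N\sqrt{1+D/y}.
\end{equation}
The last quantity is $\gtrsim J^2/(\sigma y)$ and is $\preceq(\sigma\delta)^{-1}$. We also note that $\|\cS\|_2\preceq(\sigma\delta)^{-1}$, and that each term of $W(z)$ satisfies
\begin{equation}\label{term}
\frac{v_j}{|z-x_j|^2}\le\frac{v(x_-)+|x_j-x_-|}{|z-x_j|^2}\lesssim\frac1{\sigma y}.
\end{equation}

\emph{Step 2: no outliers.} Let $\mathcal R$ be the set of $u\in(0,1)$ with $u\le x_--J^4\delta$ or $u\ge x_-+\max\{J^4\delta,2D\}$. For $u\in\mathcal R$ put
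$$d=|u-x_-|,\qquad\rho=\sqrt{Q(u)}\asymp N\sqrt{d(d+D)}\gtrsim\sigma^{-1}\sqrt{d/\delta},\qquad y=y(u)=C_*v(u)/\rho,$$
where $C_*$ is a large absolute constant. Since $v(u)\lesssim v_*+d\lesssim d/\sigma$, we have $y\le v(u)/2$ and $y/d\lesssim\sqrt{\delta/d}$. So at $z=u+\ii y$ we have $|v(z)|\le3v(u)$, $|P_0|\asymp\rho$ and $|\Im P_0|\lesssim\rho y/d$.

The larger of $|P\pm P_0|$ is at least $|P_0|$, and the smaller is at least $|\Im P|-|\Im P_0|$. For large $C_*$, \eqref{loop2} therefore gives
$$|P_0|\big(\|\Im P\|_2-|\Im P_0|\big)\le\tfrac12|P_0|\,\|\Im P\|_2,\qquad\text{so}\qquad\|\Im P\|_2\lesssim\rho y/d.$$
If some $x_j$ is within $y$ of $u$, then $|\Im P|\ge v(u)/(2y)\asymp\rho$ by \eqref{ImP}. This has probability $O(y^2/d^2)$. The function $y(u)$ changes by a bounded factor over distances at most $y(u)$. Hence
$$\Prob(\text{some }x_j\in\mathcal R)\lesssim\int_{\mathcal R}\frac{y^2}{d^2}\,\frac{\mathrm du}y\lesssim\int_{J^4\delta}^\infty\sqrt{\frac\delta t}\,\frac{\mathrm dt}t\lesssim J^{-2}.$$

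\emph{Step 3: proof of (a).} Put $y_1=J^4\delta$, $y_2=J^5\delta$ and $z_l=x_-+\ii y_l$. If $D\le y_2$, Step 2 puts every $x_j$ within $2y_2$ of $x_-$. Suppose $D>y_2$. The points with $|x_j-x_-|\ge y_2$ contribute at most $2W(z_2)$ to $W(z_1)$. By \eqref{ll}, $W(z_2)+N\lesssim J^{-1/2}(2W(z_1)+N)$. So the remaining points contribute $\gtrsim J^2/(\sigma y_1)$, and by \eqref{term} there are at least $J$ of them. In both cases, typically $|x_j-x_-|\le2J^5\delta$ for $j\le\min\{k,J\}$.

By \eqref{edges} and \eqref{s3}, this gives $x_j\gtrsim x_*$ if $\nu\ge J^{12}$, and $1-x_j\gtrsim B/N$ if $B\ge J^{12}$. For the other cases, let $S_A,S_B$ be independent $k\times k$ Wishart matrices with $A$ and $B$ degrees of freedom. Then $\sum_j(1-x_j)/x_j$ has the law of $\Tr S_A^{-1}S_B$. Lemma \ref{wish}(a) and Markov's inequality give $1/x_1\preceq kB$ typically, and by symmetry $1/(1-x_k)\preceq kA$. If $\nu<J^{12}$, then $kB\le AN\preceq1/x_*$. If $B<J^{12}$, then $kA\preceq N/B$. This proves (a) and fixes $C_0$.

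\emph{Step 4: proof of (b).} Take $z=x_-+\ii J^{C_0}\delta$ and $0<\omega\le\min\{\delta,v(x)/2\}$. Apply \eqref{stein} to $\Psi=\psi(x_j)$, where $\psi(0)=0$ and $\psi'$ is the indicator of $[x-\omega,x+\omega]$. Its imaginary part gives
$$\frac{v_*}\delta\,\Prob(|x_j-x|\le\omega)\preceq\omega\,\E|\cS|,\qquad\text{so}\qquad\Prob(|x_j-x|\le\omega)\preceq\frac\omega\delta.$$
On the event in (a), every $x_j\le x+\omega$ contributes $\succeq(\sigma\delta)^{-1}$ to $W(z)$. By \eqref{ll}, the number of such points is typically $\preceq1$. Take a union bound over this many indices, with $\omega=J^{-C}\delta$ and $C$ large. It shows that typically $|x_j-x|\succeq|x_j-z|$ for all $j$. Thus $W(x)\preceq W(z)\preceq(\sigma\delta)^{-1}$. By \eqref{ImP},
$$|P(x)-P(z)|\le|x-z|\big(2\sqrt{W(x)W(z)}+N\big)\preceq\sigma^{-1}.$$

Finally, by \eqref{ll} and \eqref{term}, deleting $9J$ terms changes $2W(z_1)+N$ by a factor $1+O(1/J)$. Since $(x_j-x)^2+\delta^2\preceq|x_j-z_1|^2$, we obtain \eqref{tailW} with $N$ in place of $p$. This suffices if $p\ge N/2$. If $p<N/2$, then $N\le2q\le2K^{-1/3}(\sigma\delta)^{-1}$, and the term $N$ may be dropped.
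\end{proof}

\subsection{The linearization}

Let $b_\mu=x$ if $\mu$ is a column of $Y$, and $b_\mu=x-1$ if it is a column of $X$. Let $n_\mu\in\{m,n\}$ be the size of the sample containing $\mu$. With $b=\diag(b_\mu)$ define
$$H(x)=\begin{pmatrix}0&Z\\Z^T&-b\end{pmatrix},\qquad M=Zb^{-1}Z^T=\frac{S^{1/2}(U-x)S^{1/2}}{v(x)}.$$
For any real $Z$, if $H(x)$ is invertible then so is $S$. By Schur complementation, the number of negative eigenvalues of $H(x)$ is then
\begin{equation}\label{inertia}
n_-(H(x))=m+\#\{\text{eigenvalues of $U$ below }x\}.
\end{equation}
We rescale rows and columns by weights that do not depend on $x$. For an absolute constant $C_1$ let
$$\eta=J^{C_1}q\sigma,\qquad\theta_Y=\delta+x_*\min\{\sigma,m^{-1/2}\},\qquad\theta_X=\delta+\frac BN\min\{\sigma,n^{-1/2}\}.$$
Let $\theta_\mu$ be $\theta_Y$ or $\theta_X$ according to the sample, and $\Theta=\diag(\eta I_p,(\theta_\mu))$. Set
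$$\cH(x)=\Theta^{-1/2}H(x)\Theta^{-1/2},\qquad c_\mu=(\eta\theta_\mu)^{-1/2},\qquad\beta_\mu=b_\mu/\theta_\mu.$$
Thus $\cH_{i\mu}=c_\mu Z_{i\mu}$ and $\cH_{\mu\mu}=-\beta_\mu$. By \eqref{s2} and \eqref{win}, for $x\in\cW$,
\begin{equation}\label{cb}
c_\mu^2\le K,\qquad\beta_\mu^2\preceq\sigma^{-2}+n_\mu\lesssim K^{-2/3}pn_\mu.
\end{equation}
Write
$$G=(\cH(x)-\ii)^{-1},\qquad g=\sum_{i=1}^pG_{ii},$$
and for $\gamma\in\mathbb C^+$ define
$$\fm_\mu(\gamma)=-\frac1{\beta_\mu+\ii+c_\mu^2\gamma},\qquad V(\gamma)=\sum_\mu c_\mu^4|\fm_\mu(\gamma)|^2 .$$
The next lemma contains all the information about $\cH$ that Section 5 takes from the Gaussian case.

\begin{lem}\label{gauss}
There are absolute constants $C_1,C_2$ such that for each $x\in\cW$ there is a real number $g_*$ with the following properties.

(a) Typically $\|\cH(x)^{-1}\|_F\preceq1$ and $|g-g_*|\le\frac12J^{C_2}$.

(b) Typically $\Im g\ge2J$.

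(c) $V(\gamma)\ge J$ on $\cG=\{\gamma:\ |\gamma-g_*|\le J^{C_2},\ \Im\gamma\ge J\}$.
\end{lem}

\begin{proof}
The proof of (b) fixes $C_1$, and the proof of (a) then fixes $C_2$. We work on the event of Lemma \ref{roots}(b), and omit the argument $x$ from $v,W,P,Q$.

(a) Put $R=(U-x)^{-1}$, $\Lambda=(p-n)x-(p-m)(1-x)$ and
$$\Lambda_Y=\Lambda+2qx=m-p+Nx,\qquad\Lambda_X=2q(1-x)-\Lambda=n-p+N(1-x).$$
Comparing leading coefficients and the values at $0$ and $1$ gives
\begin{equation}\label{quad}
Q=\Lambda^2-4pqv=\Lambda_Y^2-4qmx=\Lambda_X^2-4qn(1-x).
\end{equation}
From the definitions,
$$2v\Tr R=\Lambda-P,\qquad W=\Tr R^2U(1-U)=v\Tr R^2+(1-2x)\Tr R-p.$$
By \eqref{win}, $|\Lambda|\preceq\sigma^{-2}$. Hence $|\Tr R|$ and $v\Tr R^2$ are $\preceq(\sigma\delta)^{-1}$. Using \eqref{quad} for the second bound below, we get
$$\sigma v\|R\|_F\preceq1,\qquad q^{-1/2}\sigma v|\Tr R|\preceq\sigma\sqrt{pv}+1\preceq1.$$
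Since $M^{-1}=vS^{-1/2}RS^{-1/2}$, Lemma \ref{wish}(b), applied conditionally on $U$, gives typically
\begin{equation}\label{rowblock}
\eta\|M^{-1}\|_F\preceq1,\qquad|\eta\Tr M^{-1}-g_*|\preceq1,\qquad\text{where }g_*=\frac{\eta\Lambda}{2q}.
\end{equation}

The blocks of $H^{-1}$ are $M^{-1}$, $M^{-1}Zb^{-1}$ and $b^{-1}Z^TM^{-1}Zb^{-1}-b^{-1}$. The first is covered by \eqref{rowblock}. Note that $|\beta_\mu|^{-1}\preceq\sigma$, and more precisely
\begin{equation}\label{binv}
\beta_Y^{-2}\preceq\sigma^2(1-x)^2+\min\{\sigma^2,m^{-1}\},\qquad\beta_X^{-2}\preceq\sigma^2x^2+\min\{\sigma^2,n^{-1}\}.
\end{equation}
Let $e(u)=(1-x)u+x(1-u)=v(u)+v+(u-x)^2$. The squared Frobenius norm of the off-diagonal block of $\cH^{-1}$ is typically
$$\preceq\eta\sigma v\Tr\big(S^{-1}R^2e(U)\big)\preceq\sigma^2v\,(W+v\Tr R^2+p)\preceq1.$$

For the last block let $L=\Tr(Y^TM^{-1}Y/x)=(1-x)\Tr RU$. Then $2(m-L)=\Lambda_Y+P$. The identity $(1-x)U=x(1-U)+(U-x)$ gives $\|Y^TM^{-1}Y/x\|_F^2=vW+L$, and in particular $-L\le vW$. The same computation applies to $X$. Therefore
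\begin{gather*}
\|Y^TM^{-1}Y/x-I\|_F^2=vW+\tfrac12(\Lambda_Y+P)\le2vW+m,\\
\|X^TM^{-1}X/(1-x)+I\|_F^2=vW+\tfrac12(\Lambda_X-P)\le2vW+n,\\
\|X^TM^{-1}Y\|_F^2/v=vW.
\end{gather*}
These enter $\|\cH^{-1}\|_F^2$ with the factors $\beta_Y^{-2}$, $\beta_X^{-2}$ and $2|\beta_X\beta_Y|^{-1}$. Each of $vW$, $|P|$, $(1-x)^2|\Lambda_Y|$ and $x^2|\Lambda_X|$ is $\preceq\sigma^{-2}$. Use the equalities with the first terms in \eqref{binv}, and the inequalities with the second terms. This gives $\|\cH^{-1}\|_F\preceq1$. Finally $G-\cH^{-1}=\ii\cH^{-1}G$, so $|g-\eta\Tr M^{-1}|\le\|\cH^{-1}\|_F^2$. With \eqref{rowblock} this proves (a).

(b) Let $j=\lceil8J\rceil$, and let $\tail(T)$ be the Frobenius distance from a matrix $T$ to the matrices of rank at most $j$. Put
$$G_0=\big(Z\diag(b_\mu+\ii\theta_\mu)^{-1}Z^T\big)^{-1},\qquad\Xi=-\Im G_0^{-1}>0,\qquad G_1=(G_0^{-1}-\ii\eta)^{-1}.$$
Then $g=\eta\Tr G_1$, so $\Im g=\eta^2\|G_1\|_F^2+\eta\|G_1\Xi^{1/2}\|_F^2$. If $\eta G_0$ has $j$ singular values at least $1$, then $\eta G_1$ has $j$ singular values at least $1/2$, and $\Im g\ge j/4$. Otherwise $I-\ii\eta G_0$ is a matrix of norm at most $2$ plus one of rank at most $j$. Since $G_0=(I-\ii\eta G_0)G_1$, in either case
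\begin{equation}\label{dich}
\Im g\ge\tfrac14\min\big\{j,\ \eta\tail(G_0\Xi^{1/2})^2\big\}.
\end{equation}

We have $G_0\Xi G_0^*=\Im G_0=S^{-1/2}f(U)S^{-1/2}$, where
$$f(u)=\Im\frac1{\varphi(u)},\qquad\varphi(u)=\frac u{x+\ii\theta_Y}+\frac{1-u}{x-1+\ii\theta_X}.$$
Now $\delta\le\theta_\mu\preceq\sigma|b_\mu|$ and $e(u)\le2v+|u-x|$. So for $u\in[0,1]$,
$$|\varphi(u)|\preceq\frac{|u-x|+\delta}v,\qquad-\Im\varphi(u)\succeq\delta\Big(\frac u{x^2}+\frac{1-u}{(1-x)^2}\Big)=\delta\,\frac{(u-x)^2+v(u)}{v^2}.$$
The last numerator is at least $v^2\succeq\delta^2$. Hence
$$f(u)\succeq\delta\Big(1+\frac{v(u)}{(u-x)^2+\delta^2}\Big).$$
By \eqref{tailW}, and since $j\le p/2$, the matrix $T=f(U)^{1/2}$ satisfies $\tail(T)^2\succeq\sigma^{-1}$.

Let $\Gamma$ be an independent standard Gaussian $p\times(j+1)$ matrix. The distance from one column of $T\Gamma$ to the span of the others has the form $|T'\xi|$, where $\xi$ is a Gaussian vector independent of $T'$ and $\|T'\|_F\ge\tail(T)$. Since $\E_\xi e^{-t|T'\xi|^2}\le(1+2t\|T'\|_F^2)^{-1/2}$, this distance is below $J^{-3}\tail(T)$ with probability $O(J^{-3})$. So typically $s_{\min}(T\Gamma)\succeq\tail(T)$.

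Let $\Phi$ be an orthonormal basis of the range of $T\Gamma$. It is independent of $S$, so $(\Phi^TS^{-1}\Phi)^{-1}$ is a Wishart matrix of size $j+1$ with $q+j+1$ degrees of freedom \cite[Theorem 3.2.11]{Mu}. Its norm is typically $\preceq q$. Thus $s_{\min}(S^{-1/2}T\Gamma)^2\succeq(q\sigma)^{-1}$.

On the other hand, let $T''$ be the error of the best rank $j$ approximation to $S^{-1/2}T$. Typically
$$s_{\min}(S^{-1/2}T\Gamma)\le\|T''\Gamma\|_F\preceq\|T''\|_F=\tail(G_0\Xi^{1/2}).$$
So $\tail(G_0\Xi^{1/2})^2\succeq(q\sigma)^{-1}$, with an exponent that does not depend on $C_1$. Taking $C_1$ large in \eqref{dich} proves (b).

(c) We have $c_\mu^2|\fm_\mu(\gamma)|=|\eta(b_\mu+\ii\theta_\mu)+\gamma|^{-1}$. Suppose $x\le1/2$. Then $q\sigma^2x\preceq K^{-1/3}$ and $\eta\theta_Y\preceq1$. Also $\eta x+g_*=\eta\Lambda_Y/(2q)$. Using \eqref{quad} and keeping only the columns of $Y$, we get
$$V(\gamma)\succeq\frac m{\sigma^2qmx+1}\succeq\min\{K^{1/3},m\}.$$
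If $m<K/100$, then $m,q\le N/100$, so $1-x_-\le0.04$. This contradicts $x\le1/2$, because $|x-x_-|\preceq K^{-1/2}$. Hence $V(\gamma)\succeq K^{1/3}$. If $x>1/2$, use the columns of $X$ and $\Lambda_X$; in that case $n<K/100$ would force $x_-\le0.04$.
\end{proof}

\section{Proof of Part (i) of Theorem \ref{main}: General distributions}

Fix $x\in\cW$ and keep the notation of Lemma \ref{gauss}. Call $Z$ \emph{admissible} if it satisfies Condition \ref{c1}, with possibly larger constants depending only on $(M_l)$, except that one entry may have variance in $[0,1]$. Such matrices arise in Taylor remainders. The letters $i,j$ denote row indices, $\mu,\mu'$ column indices, and $a,a'$ indices of either kind.

\subsection{Estimates for the Green function}

For $\gamma\in\mathbb C^+$ put
$$h(\gamma)=\sum_\mu c_\mu^2\fm_\mu(\gamma),\qquad\fm_i(\gamma)=\fm_0(\gamma)=-\frac1{\ii+h(\gamma)}\quad(1\le i\le p).$$
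Then
\begin{equation}\label{imm}
\Im\fm_\mu=|\fm_\mu|^2(1+c_\mu^2\Im\gamma),\qquad\Im\fm_0=|\fm_0|^2(1+\Im h),\qquad\Im h\ge V\,\Im\gamma.
\end{equation}
Each $\phi\in\{\fm_a,h\}$ maps $\mathbb C^+$ holomorphically into itself, so by Pick's inequality
\begin{equation}\label{pick}
\frac{|\phi(\gamma)-\phi(\gamma')|^2}{\Im\phi(\gamma)\,\Im\phi(\gamma')}\le\frac{|\gamma-\gamma'|^2}{\Im\gamma\,\Im\gamma'}.
\end{equation}
For $\gamma,\gamma'\in\cG$ this gives $\Im\phi(\gamma)\approx\Im\phi(\gamma')$, $|\phi(\gamma)-\phi(\gamma')|\preceq\Im\phi(\gamma)$ and $|\phi(\gamma)|\approx|\phi(\gamma')|$.

Let $\Omega=\{g\in\cG\}$. For a possibly random $\alpha>0$, write $\xi=O_*(\alpha)$ if each moment of $1_\Omega\,\xi/\alpha$ is $O(1)$, uniformly in the indices and in admissible $Z$. We do not need to know that $\Omega$ is likely for general $Z$.

\begin{lem}\label{entry}
For admissible $Z$,
\begin{equation}\label{ent}
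G_{aa'}-\delta_{aa'}\fm_a(g)=O_*\Big(J^{-1/2}\sqrt{\Im\fm_a(g)\,\Im\fm_{a'}(g)}\Big).
\end{equation}
Moreover there is a deterministic $\gamma\in\cG$ such that $u_a=|\fm_a(\gamma)|$ and $y_a=\Im\fm_a(\gamma)$ satisfy
\begin{equation}\label{mass}
\sum_\mu y_\mu\preceq1,\qquad py_0\preceq1,\qquad pu_0\asymp|\gamma|.
\end{equation}
\end{lem}

\begin{proof}
Superscripts denote deleted indices, and $\cH_a$ is the $a$th column of $\cH$ with those indices deleted. We use $\|G\|\le1$, Ward's identity $\sum_{a'}|G_{aa'}|^2=\Im G_{aa}$, and the Schur formulas
$$\frac1{G_{aa}}=\cH_{aa}-\ii-\cH_a^TG^{(a)}\cH_a,\qquad G_{aa'}=-G_{aa}G^{(a)}_{a'a'}\big(\cH_{aa'}-\cH_a^TG^{(aa')}\cH_{a'}\big).$$
We also use the standard moment bounds for forms in independent variables. If $\xi,\xi'$ consist of disjoint sets of entries of $Z$ and $T$ is deterministic, then every $L^l$ norm of $\xi^TT\xi-\Tr T$ and of $\xi^TT\xi'$ is $O(\|T\|_F)$. One exceptional variance does not affect this.

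By Ward's identity, $|g-g^{(a)}|\le\sum_i|G_{ia}|^2/|G_{aa}|\le1$. By \eqref{pick}, replacing $g$ by $g^{(a)}$ changes $\fm_{a'}$ and $h$ by $O(1/J)$ times their imaginary parts. So we may condition on a minor, after enlarging $\Omega$ to the event that the corresponding trace of the minor is within a bounded distance of $\cG$. The estimates below hold on such enlarged events, and also for minors with boundedly many deleted indices. We omit the argument $g$.

We shall use the following observation twice. Suppose that $1/G_{aa}=1/\fm_a-\zeta$ with $\zeta=O_*(\alpha)$, and that $\alpha\preceq K$ and $\alpha|\fm_a|\lesssim J^{-1/2}$ on $\Omega$. Then
\begin{equation}\label{obs}
G_{aa}=O_*(|\fm_a|),\qquad G_{aa}-\fm_a=G_{aa}\fm_a\zeta=O_*(\alpha|\fm_a|^2).
\end{equation}
Indeed, $|\fm_a|\approx u$ on $\Omega$ for a deterministic $u$. We have $|G_{aa}|\le2|\fm_a|$ unless $|\zeta\fm_a|>1/2$. For any fixed $l,l'$, the latter event has probability $O((K^2u)^lJ^{-l'/2})$ within $\Omega$, and on it $|G_{aa}/\fm_a|\le K/u$. Taking $l'=6l/\varepsilon$ bounds the $l$th moment.

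\emph{Columns.} The upper left block of $G^{(\mu)}$ has squared Frobenius norm at most $\Im g^{(\mu)}$. So \eqref{obs} applies with $\alpha=c_\mu^2\sqrt{\Im g}$, by \eqref{cb} and the bound $c_\mu^2|\fm_\mu|\Im g\le1$. Together with the second Schur formula this gives
$$G_{\mu\mu'}-\delta_{\mu\mu'}\fm_\mu=O_*\big(c_\mu c_{\mu'}|\fm_\mu\fm_{\mu'}|\sqrt{\Im g}\big).$$
By \eqref{imm}, this is \eqref{ent} for two columns.

Apply this to Gaussian $Z$. By Lemma \ref{gauss}, typically $g\in\cG$ and $\Im\Tr G\le\|\cH^{-1}\|_F^2\preceq1$. With positive probability we also have $\sum_\mu\Im G_{\mu\mu}\ge\frac12\sum_\mu\Im\fm_\mu$. So $\sum_\mu\Im\fm_\mu\preceq1$ at one point of $\cG$, and hence on all of $\cG$. In particular $\Im h\preceq K$ there.

\emph{Rows.} Let $T=(c_\mu c_{\mu'}G^{(i)}_{\mu\mu'})$ and $\alpha=J^{-1/2}\Im h$. Sum the column estimates by Minkowski's inequality; the weights are constant within each sample. This gives
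$$\Tr T-h=O_*(\alpha),\qquad\|T\|_F^2=O_*(V+\alpha^2)=O_*(\alpha^2),$$
where the last step uses $\Im h\ge V\ge J$. Thus \eqref{obs} applies to $G_{ii}$, and
$$G_{ij}-\delta_{ij}\fm_0=O_*(J^{-1/2}|\fm_0|^2\Im h).$$
For a row and a column, Ward's identity gives $\sum_{\mu',j}c_{\mu'}^2|G^{(i\mu)}_{\mu'j}|^2=O_*(\Im h)$. Hence
$$G_{i\mu}=O_*\big(c_\mu|\fm_\mu\fm_0|\sqrt{1+\Im h}\big).$$
By \eqref{imm} this completes the proof of \eqref{ent}.

Finally, for Gaussian $Z$, with positive probability $g\in\cG$ and $|g-p\fm_0(g)|\le\frac12p\,\Im\fm_0(g)$. Any such value $\gamma$ of $g$ satisfies \eqref{mass}.
\end{proof}

From now on $\gamma,u_a,y_a$ are as in Lemma \ref{entry}, and $h=h(\gamma)$. Put
$$s_\mu=c_\mu\sqrt{u_0u_\mu},\qquad\ell_\mu=ps_\mu^2 .$$
By \eqref{imm},
\begin{equation}\label{uy}
y_a\le u_a\le\sqrt{y_a},\qquad c_\mu u_\mu\le\sqrt{y_\mu},\qquad u_0\Im h\le1,\qquad u_0^2\Im h\le y_0,\qquad\Im h=\sum_\mu c_\mu^2y_\mu.
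\end{equation}
Also $\ell_\mu\asymp c_\mu^2|\gamma|u_\mu=|1+(\beta_\mu+\ii)\fm_\mu(\gamma)|$ and $y_\mu\preceq1/n_\mu$. Using \eqref{cb} we obtain
\begin{equation}\label{sl}
\sum_\mu s_\mu^4=u_0^2V(\gamma)\le y_0\preceq\frac1p,\qquad\ell_\mu\preceq1+\frac{|\beta_\mu|}{\sqrt{n_\mu}}\preceq K^{-1/3}\sqrt p.
\end{equation}

\subsection{A smooth count and its derivatives}

Fix thresholds $x^{(1)},\dots,x^{(r')}\in\cW$ with $r'\le J+2$, and a set $\mathcal A\subset\mathbb Z^{r'}$. Let $\cH^l=\cH(x^{(l)})$, and let $\mathcal I$ be the event that all $\cH^l$ are invertible and $(n_-(\cH^l))_l\in\mathcal A$.

Put $t_0=J^{-C_3}$ and $G^l=(\cH^l-\ii t_0)^{-1}$. With sums over the eigenvalues $\xi$ of $\cH^l$, define
$$\Sigma_l=\sum_\xi\frac{t_0^2}{\xi^2+t_0^2},\qquad N_l=\sum_\xi\Big[\frac12-\frac1\pi\Big(\arctan\frac\xi{t_0}+\frac{\xi t_0}{\xi^2+t_0^2}\Big)\Big].$$
These are affine functions of $\Re\Tr G^l$, $\Im\Tr G^l$ and $\Im\log\det(\cH^l-\ii t_0)$. The inequality $\vartheta-\sin\vartheta\cos\vartheta\le\pi\sin^2\vartheta$ on $[0,\pi/2]$ shows that $|N_l-n_-(\cH^l)|\le\Sigma_l$.

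Take a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $[-\frac14,\frac14]$ and supported in $[-\frac13,\frac13]$. Take a smooth $\chi_\cG:\mathbb C\to[0,1]$ with bounded derivatives, supported in $\cG$, and equal to $1$ where $|g-g_*|\le\frac12J^{C_2}$ and $\Im g\ge2J$. Set
$$F(Z)=\chi_\cG(g)\prod_l\chi(2\Sigma_l)\sum_{\mathbf j\in\mathcal A}\prod_l\chi(N_l-j_l).$$
For $C_3$ large, Lemma \ref{gauss} and a union bound over $l$ give
\begin{equation}\label{sandwich}
0\le F\le1_{\mathcal I}\quad\text{for every }Z,\qquad\E F(Z^0)\ge\Prob(Z^0\in\mathcal I)-O(J^{-1}).
\end{equation}
The function $F$ is unchanged when $Z$ is multiplied on the left by an orthogonal matrix, and when a column changes sign. It vanishes, with all its derivatives, outside $\Omega$.

Let $G'$ be $G$ or one of the $G^l$, and let $\Pi$ be the identity or the projection on the row indices. Since $\theta_\mu\ge\delta$, the matrix $T=G^{-1}-G'^{-1}$ has norm $\preceq1$. The identities $G'=G+GTG+GTG'TG=(I+G'T)G$ and Ward's identity give
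$$|G'_{aa'}-G_{aa'}|+|(G'\Pi G')_{aa'}|\preceq\sqrt{\Im G_{aa}\,\Im G_{a'a'}}.$$
Therefore, by Lemma \ref{entry},
\begin{equation}\label{ent2}
|G'_{aa'}-\delta_{aa'}\fm_a(\gamma)|+|(G'\Pi G')_{aa'}|=O_*\big(J^C\sqrt{y_ay_{a'}}\big).
\end{equation}

Write $\partial_{i\mu}=\partial/\partial Z_{i\mu}$, and let $e_{i\mu}$ be the corresponding unit multi-index. For a multi-index $\alpha=(\alpha_{i\mu})$ put $d_i=\sum_\mu\alpha_{i\mu}$, $d_\mu=\sum_i\alpha_{i\mu}$ and
$$w(\alpha)=\prod_{i,\mu}s_\mu^{\alpha_{i\mu}}\prod_{a:\ d_a\text{ odd}}\sqrt{y_a/u_a}.$$

\begin{lem}\label{der}
For admissible $Z$ and $1\le|\alpha|\le9$ we have $\|\partial^\alpha F\|_2\preceq w(\alpha)$. Moreover
\begin{equation}\label{wsum}
\sum_\mu w(\alpha+3e_{i\mu})\preceq p^{-1/2}w(\alpha),\qquad\sum_iw(\alpha+3e_{i\mu})\preceq K^{-1/3}w(\alpha),\qquad\sum_{i,\mu}w(3e_{i\mu})\preceq\sqrt p.
\end{equation}
\end{lem}

\begin{proof}
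By the chain rule, $\partial^\alpha F$ is a sum of $\preceq1$ terms. Each is a bounded factor supported on $\Omega$, times $\prod_\mu c_\mu^{d_\mu}$, times a product of $|\alpha|$ entries of the matrices $G'$ and $G'\Pi G'$ or their conjugates. The index $a$ occurs exactly $d_a$ times in this product. By \eqref{ent2}, a diagonal entry has size at most $u_a$ and an off-diagonal entry at most $\sqrt{y_ay_{a'}}$, up to $J^C$. An index with $d_a$ odd must occur in an off-diagonal entry. H\"older's inequality gives the first claim.

Adding $3e_{i\mu}$ multiplies $w$ by $c_\mu^3$ and by one factor for each $a\in\{i,\mu\}$. That factor is $u_a\sqrt{y_a}$ if $d_a$ is even, and the larger number $u_a^2/\sqrt{y_a}$ if $d_a$ is odd. By \eqref{uy} the total multiplier is always at most $s_\mu^2\preceq p^{-1/2}$. This handles the boundedly many summation indices that already occur in $\alpha$. The other columns contribute at most
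$$\frac{u_0^2}{\sqrt{y_0}}\sum_\mu c_\mu^3u_\mu\sqrt{y_\mu}\le\frac{u_0^2\,\Im h}{\sqrt{y_0}}\le\sqrt{y_0}\preceq p^{-1/2}.$$
The other rows contribute at most
$$pu_0\sqrt{y_0}\,\frac{c_\mu^3u_\mu^2}{\sqrt{y_\mu}}\le\sqrt{y_0}\,\ell_\mu\preceq K^{-1/3}.$$
Finally $\sum_{i,\mu}w(3e_{i\mu})\le pu_0\sqrt{y_0}\,\Im h\le p\sqrt{y_0}\preceq\sqrt p$.
\end{proof}

\subsection{Green function comparison}

\begin{thm}\label{comp}
Under Conditions \ref{c1} and \ref{c2}, $|\E F(Z)-\E F(Z^0)|\preceq K^{-1/3}$.
\end{thm}

\begin{proof}
For a set $\mathcal P$ of positions, let $Z_t$ have entries $\sqrt tZ_e+\sqrt{1-t}Z^0_e$ for $e\in\mathcal P$ and $Z_e$ otherwise. Let $f$ be smooth with bounded derivatives, and let $\kappa_l$ denote the $l$th cumulant. Differentiate $\E f(Z_t)$ in $t$ and apply the cumulant expansion, with Taylor remainders in integral form. For $d\in\{3,4,5\}$ this gives
\begin{equation}\label{cum}
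\E f(Z_1)-\E f(Z_0)=\sum_{e\in\mathcal P}\bigg[\sum_{l=3}^{d-1}\frac{\kappa_l(Z_e)}{2(l-1)!}\int_0^1t^{l/2-1}\,\E\partial_e^lf(Z_t)\,\mathrm dt+O\big(\sup\|\partial_e^df\|_2\big)\bigg],
\end{equation}
where the supremum is over admissible matrices. Each $Z_t$ again satisfies Condition \ref{c1}.

Take $d=3$ and $f=\partial^\alpha F$ with $1\le|\alpha|\le6$. Lemma \ref{der} gives two replacement rules.
\begin{itemize}
\item[(R)] Making one row Gaussian changes $\E\partial^\alpha F$ by $\preceq p^{-1/2}w(\alpha)$.
\item[(C)] Making one column Gaussian changes $\E\partial^\alpha F$ by $\preceq K^{-1/3}w(\alpha)$.
\end{itemize}
Now take $d=5$, $f=F$ and all positions. By \eqref{sl} the remainder is $\preceq p\sum_\mu s_\mu^5\preceq\max_\mu s_\mu\preceq K^{-1/3}$. It remains to prove, for every $Z$ satisfying Condition \ref{c1}, that
\begin{equation}\label{goal}
\sum_{i,\mu}|\E\partial_{i\mu}^3F|\preceq K^{-1/3},\qquad\sum_{i,\mu}|\E\partial_{i\mu}^4F|\preceq K^{-1/3}.
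\end{equation}

\emph{Third derivatives.} The function $\partial_{i\mu}^3F$ is odd in row $i$, so it has mean zero when that row is Gaussian. Apply \eqref{cum} to it with $d=4$ and $\mathcal P$ equal to row $i$. For $\mu'\ne\mu$, the function $\partial_{i\mu'}^3\partial_{i\mu}^3F$ is odd in column $\mu$. By (C), its mean is $\preceq K^{-1/3}w(3e_{i\mu}+3e_{i\mu'})$. The term $\mu'=\mu$ is $\preceq s_\mu^6$. The remainders sum to $\preceq w(3e_{i\mu})\sum_{\mu'}s_{\mu'}^4$. Hence, by \eqref{sl} and \eqref{wsum},
$$|\E\partial_{i\mu}^3F|\preceq\big(K^{-1/3}p^{-1/2}+p^{-1}\big)w(3e_{i\mu})+s_\mu^6.$$
The sum over $i,\mu$ is $\preceq K^{-1/3}+p^{-1/2}$, which proves the first part of \eqref{goal}.

\emph{Fourth derivatives: rotation.} Suppose rows $i\ne j$ are Gaussian. Both $F$ and the law of $Z$ are invariant under rotations of these two rows. So $\E(\cos\vartheta\,\partial_{i\mu}+\sin\vartheta\,\partial_{j\mu})^4F$ does not depend on $\vartheta$, which gives
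$$\E\partial_{i\mu}^4F=\E\partial_{j\mu}^4F=3\,\E\partial_{i\mu}^2\partial_{j\mu}^2F.$$
By (R), these identities hold for general $Z$ and all $i\ne j$ with errors $\preceq p^{-1/2}s_\mu^4$. Let $\Delta_\mu=\sum_j\partial_{j\mu}^2$. Averaging over pairs of rows gives
$$\big|\E\partial_{i\mu}^4F-3p^{-2}\,\E\Delta_\mu^2F\big|\preceq p^{-1/2}s_\mu^4.$$
By (C), we may make column $\mu$ Gaussian in $p^{-2}\E\Delta_\mu^2F$ at a cost $\preceq K^{-1/3}s_\mu^4$. Let $F_\mu(t)$ be the value of $F$ when this Gaussian column is multiplied by $\sqrt t$. By the heat equation, $\E\Delta_\mu^2F$ then equals $4\,\E F_\mu''(1)$. Summing and using \eqref{sl},
\begin{equation}\label{heat}
\sum_{i,\mu}|\E\partial_{i\mu}^4F|\preceq K^{-1/3}+\frac1p\sum_\mu\E|F_\mu''(1)|.
\end{equation}

\emph{Fourth derivatives: scaling.} Let $-\omega$ be the $(\mu,\mu)$ entry of $G'^{-1}$, so that $|\omega-\beta_\mu|\preceq1$. By the Schur formula, multiplying column $\mu$ of $Z$ by $\sqrt t$ multiplies $\det G'^{-1}$ by
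$$1+(t-1)L,\qquad\text{where }L=1+\omega G'_{\mu\mu}.$$
So the first two $t$-derivatives of $\Im\log\det G'^{-1}$ at $t=1$ are $\Im L$ and $-\Im(L^2)$. Next, $\Tr\Pi G'$ is minus the derivative of $\log\det(G'^{-1}-\zeta\Pi)$ at $\zeta=0$. Its first two $t$-derivatives are therefore $-\dot L$ and $2L\dot L$, where
$$\dot L=\Pi_{\mu\mu}G'_{\mu\mu}+\omega(G'\Pi G')_{\mu\mu}.$$
Put $\epsilon_\mu=u_\mu+|\beta_\mu|y_\mu$. Since $\beta_\mu$ is real, \eqref{ent2} gives
$$|\Im L|+|\dot L|=O_*(J^C\epsilon_\mu),\qquad L=O_*\big(J^C(\ell_\mu+\epsilon_\mu)\big).$$
By the chain rule, $\E|F_\mu''(1)|\preceq\epsilon_\mu(\ell_\mu+\epsilon_\mu)$. By \eqref{cb}, \eqref{mass} and \eqref{sl},
$$\sum_\mu\ell_\mu^2\preceq p,\qquad\sum_\mu\epsilon_\mu^2\preceq1+\max_\mu\frac{\beta_\mu^2}{n_\mu}\preceq K^{-2/3}p.$$
The Cauchy--Schwarz inequality shows that the last term of \eqref{heat} is $\preceq K^{-1/3}$. This proves \eqref{goal}.
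\end{proof}

\subsection{Universality}

All exponents in the relations $\preceq$ are absolute. Fix $\varepsilon$ so small that the preceding arguments apply and the error in Theorem \ref{comp} is at most $1/J$. Set $c=\varepsilon$. By \eqref{sandwich},
$$\Prob(Z\in\mathcal I)\ge\E F(Z)\ge\Prob(Z^0\in\mathcal I)-O(K^{-c}).$$
The matrices $\cH^l$ are almost surely invertible for Gaussian entries. Applying the same inequality to the complement of $\mathcal A$ therefore gives
\begin{equation}\label{tv}
|\Prob(Z\in\mathcal I)-\Prob(Z^0\in\mathcal I)|=O(K^{-c}),
\end{equation}
uniformly in $\mathcal A$ and in the thresholds.

When $S$ is invertible, let $x_j$ be the $((p-m)_++j)$th smallest eigenvalue of $U$. Take the two endpoints of $\cW$ as thresholds. By \eqref{inertia}, \eqref{tv} and Lemma \ref{roots}(a), with probability $1-O(K^{-c})$ the matrix $S$ is invertible and $x_1,\dots,x_r\in\cW\subset(0,1)$. On this event $Y$ has full rank and $\lambda_j=(1-x_j)/x_j$ for $j\le r$.

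It is enough to consider $t_j>0$, and then $\lambda_j\le t_j$ means $x_j\ge1/(1+t_j)$. On the event just described, this condition is automatic if $1/(1+t_j)$ lies to the left of $\cW$, and impossible if it lies to the right. Otherwise it is determined by the inertia \eqref{inertia} at a threshold in $\cW$. So \eqref{bound} follows from \eqref{tv}. \qed

\section{Proof of Part (ii) of Theorem \ref{main}}

Pass to a subsequence on which $K$ is bounded and each of $p,m,n$ is either constant or tends to infinity. By \eqref{K} and \eqref{K2}, $N/q$ is bounded and at least one of $p,m,n$ is constant.

For $0<\tau<1$ let $\xi_\tau$ be a mixture of $N(0,\tau^2)$, with weight $1-\tau$, and another centered normal law, chosen so that $\E\xi_\tau^2=1$. It is symmetric and sub-Gaussian, and $\E\xi_\tau^4\to\infty$ as $\tau\to0$.

Suppose first that $p$ and $n$ are constant. Take $Y$ Gaussian and give the entries of $X$ the law of $\xi_\tau$. We can couple the matrices so that $X=\tau X^0$, and hence $\lambda_1=\tau^2\lambda_1^0$, with probability at least $(1-\tau)^{pn}$. The variables $\log(m\lambda_1^0/n)$ are tight. So for small $\tau$ the Kolmogorov distance is at least $1/2$. If $p$ and $m$ are constant, the same argument applies with the two laws exchanged.

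Three cases remain. In each, $k$ is eventually constant and $A,B\to\infty$.
\begin{itemize}
\item If $p$ is constant and $m,n\to\infty$, then $(A,B)=(m,n)$. Give both samples the law of $\xi_\tau$. The Rayleigh quotient at the first coordinate gives $\lambda_1\ge\sum_\mu X_{1\mu}^2/\sum_\mu Y_{1\mu}^2$.
\item If $n$ is constant and $p\to\infty$, then $(A,B)=(q,p)$. Take $Y$ Gaussian and give $X$ the law of $\xi_\tau$. With $X_1$ the first column of $X$, we have $\lambda_1\ge X_1^T(YY^T)^{-1}X_1$. The right side has the law of $|X_1|^2/\chi^2_{A-k+1}$, with independent numerator and denominator.
\item If $m$ is constant and $p\to\infty$, then $(A,B)=(p,q)$. Take $X$ Gaussian and give $Y$ the law of $\xi_\tau$. Now $1/\lambda_1$ is the smallest eigenvalue of $Y^T(XX^T)^{-1}Y$. So $\lambda_1$ is bounded below by a variable with the law of $\chi^2_{B-k+1}/|Y_1|^2$, again with independent numerator and denominator.
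\end{itemize}
Put $a=\sqrt{\min\{A,B\}}$. The root $\lambda_1^0$ has the law of the largest eigenvalue of $S_A^{-1}S_B$, a matrix of fixed size $k$. By the central limit theorem there is a constant $t$ such that $\Prob(a\log(A\lambda_1^0/B)>t)\le1/10$ eventually.

Let $\lambda'$ be the lower bound for $\lambda_1$ displayed in each case. In the last two cases $p\le N=O(q)$, so $a^2\asymp p$. Along a further subsequence, $a\log(A\lambda'/B)$ is therefore asymptotically centered normal. Its variance is at least $c'(\E\xi_\tau^4-1)$, where $c'>0$ does not depend on $\tau$. For a small fixed $\tau$ we get $\Prob(a\log(A\lambda_1/B)>t)\ge2/5$ eventually. This proves part (ii). \qed

\end{document}
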